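\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\setlist[enumerate]{itemsep=3pt,topsep=5pt}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\st}{\xrightarrow{\mathcal L\text{-}s}}
\newcommand{\pto}{\xrightarrow{\Pp}}
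\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Stable limit theorems for non-normalized\\
functionals on endogenous time grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}
\begin{abstract}
Let an It\^o semimartingale with locally bounded coefficients be observed
at stopping times, and let $f$ be a test function whose Hessian is
$o(\norm x)$ at zero. We prove a functional stable limit theorem for the
sum of $f$ over the increments, assuming a vanishing mesh, a tightness
condition and a law of large numbers for the grid. The grid may depend on
the process and react to its jumps. A second law of large numbers and a
Lindeberg-type condition allow quadratic and cubic terms in $f$.
For grids whose durations $h_i^n$ are known one step ahead we find the
exact condition. The limit theorem holds for all $f$ with Hessian
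$o(\norm x)$ and all processes satisfying a weak form of hypothesis (H),
also on product extensions, if and only if the durations obey a law of
large numbers and $\sqrt n\sum(h_i^n)^{3/2}$ is tight. This contains a
recent theorem of Guo. When the diffusion matrix is invertible, we also
compute the limit for exit times from smooth domains and, in dimension
one, for crossings of levels whose spacings are comparable to $n^{-1/2}$
and have a limiting distribution. In these two cases the volatility needs
no continuity and the jumps may have infinite variation.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X$ be an It\^o semimartingale, observed at times
$0=\tau_0^n<\tau_1^n<\cdots$. If $f$ is flat enough at the origin, the
non-normalized functional
\[
 V_t^n(f)=\sum_{i\ge1:\,\tau_i^n\le t}
 f\bigl(X_{\tau_i^n}-X_{\tau_{i-1}^n}\bigr)
\]
estimates $\sum_{s\le t}f(\Delta X_s)$. On the regular grid
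$\tau_i^n=i/n$, the error has a stable limit at rate $\sqrt n$ when
$D^2f(x)=o(\norm x)$, and there is a companion result for quadratic $f$;
see Jacod \cite{J08} and Jacod and Protter
\cite[Theorems 5.1.2 and 5.4.2]{JP}. Koike and Liu \cite{KL} added
functions of cubic order.

For continuous processes, irregular grids have been studied in detail.
Hayashi, Jacod and Yoshida \cite{HJY} treat power variations. Fukasawa
\cite{F10,F11}, Fukasawa and Rosenbaum \cite{FR}, and Gobet, Landon and
Stazhynski \cite{GLS} treat realized variance or discretization errors
at endogenous times, including hitting times.

Less is known when the jumps enter the limit. Bibinger and Vetter
\cite{BV} obtain the limit for the quadratic variation on grids
independent of $X$. Vetter and Zwingmann \cite{VZ} obtain it at the
crossings of equally spaced levels, in dimension one, with deterministic
characteristics and finitely many jumps. They conjecture the form of the
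limit for random characteristics and irregular levels, and they explain
why infinitely many jumps are an obstacle for their method
\cite[Remark 3.2]{VZ}. Our starting point is the theorem of Guo
\cite[Theorem 2.1]{Guo}. It concerns the recursive grid of Lindberg and
Rootz\'en \cite{LR},
\begin{equation}\label{eq:recursive}
 \tau_{i+1}^n=\tau_i^n+(n\theta_{\tau_i^n})^{-1},
\end{equation}
with $\theta$ c\`adl\`ag and $1/\theta$ locally bounded. Under
hypothesis (H) of \cite{JP}, it gives stable convergence at fixed times
for $C^2$ functions with $D^2f(x)=o(\norm x)$. Guo shows by examples that
the bound on $1/\theta$ cannot just be dropped.

We improve this theorem in three ways.

First, Theorem~\ref{thm:main} allows general stopping times, and the
convergence is functional when the centering is evaluated at the last
observation time. The hypotheses on the grid are a vanishing mesh, a
tightness condition, and a law of large numbers for a time average.
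Under one further condition the theorem covers quadratic and cubic terms,
hence $\norm x^3$ and every $C^3$ function with $f(0)=0$ and $Df(0)=0$.

Second, Theorem~\ref{thm:pred} treats grids whose durations $h_i^n$ are
known one step ahead. The limit theorem holds for all processes satisfying
a weak form of (H), and all $f$ with $D^2f(x)=o(\norm x)$, exactly when
the durations obey a law of large numbers and
$\sqrt n\sum(h_i^n)^{3/2}$ is tight. For \eqref{eq:recursive} this
tightness is the exact replacement for the bound on $1/\theta$
(Corollary~\ref{cor:recursive}). For instance, an intensity equal to
$s^\alpha$ on $(0,1]$ and to one elsewhere, with $0<\alpha<1$, is
admissible if and only if $\alpha\le2/3$.

Third, Theorem~\ref{thm:exit} treats observations triggered by the path,
when the diffusion matrix is invertible. For exit times from a smooth
domain, the mark attached to a jump has the normalized Green measure of
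the domain as its law. For crossings of irregular levels in dimension one,
it is a mixture of triangular laws. This confirms the form conjectured in
\cite{VZ} when the spacings are comparable to $n^{-1/2}$ and have a
limiting distribution. Jumps of any activity are allowed, as long as the
crossing rule produces a locally finite grid.

The necessity statement is limited to durations known one step ahead, and
it refers to validity for all processes and test functions at once. The
powers $\norm x^p$ with $2<p<3$ are not treated.

The separation of large jumps and the use of It\^o's formula for the
remainder come from \cite[Section 5.1]{JP}. From \cite{Guo} we take a
Taylor bound and the idea of testing the marks against a martingale by
means of a predictable Radon--Nikodym density. That a jump sees the time
average of a predictable process is a form of the principle of Wolff
\cite{Wolff}. Fukasawa \cite{F10,F11} uses It\^o's formula to pass from
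moments of the increments to such time averages; we apply this device to
solutions of Poisson equations.

Section~\ref{sec:main} states the results. Section~\ref{sec:role} proves
the necessity statement and gives two examples. Section~\ref{sec:marks}
proves the convergence of the marks, Section~\ref{sec:lemmas} contains two
consequences of It\^o's formula, and Section~\ref{sec:proofs} proves the
theorems.

\section{Notation and main results}\label{sec:main}

\subsection{Model and assumptions}

We work on a filtered space $(\Omega,\F,(\F_t),\Pp)$ with the usual
conditions. The $\R^d$-valued process $X$ has the form
\[
 X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s
 +(x\ind_{\{\norm x\le1\}})\star(\mu-\nu)_t
 +(x\ind_{\{\norm x>1\}})\star\mu_t .
\]
Here $W$ is a $d'$-dimensional Brownian motion, $b$ and $\sigma$ are
progressively measurable, and $\mu$ is the jump measure of $X$, with
compensator $\nu(ds,dx)=ds\,\nu_s(dx)$. Let $c$ be a predictable version
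of $\sigma\sigma^\top$, and put
$\kappa_s^\eps=\int_{\norm x\le\eps}\norm x^2\nu_s(dx)$. We use two
hypotheses on $X$.
\begin{enumerate}[leftmargin=3em]
\item[(H0)] Almost surely,
$\norm{b_s}+\norm{\sigma_s}+\int(\norm x^2\wedge1)\nu_s(dx)$ is bounded
on compact intervals.
\item[(H1)] (H0) holds, $\sigma$ is c\`adl\`ag, and
$\sup_{s\le t}\kappa_s^\eps\to0$ almost surely as $\eps\to0$, for each $t$.
\end{enumerate}
Hypothesis (H) of \cite{JP,Guo} implies (H1), because in the notation of
\cite{Guo} it gives
$\kappa_s^\eps\le\int(\Gamma_m^2\wedge\eps^2)\,d\lambda$ up to the $m$th
localizing time.

A \emph{grid} is a sequence of stopping times $\tau_i^n$ that starts at
zero, increases strictly while finite, and tends to infinity with $i$. Put
\[
 I_i^n=(\tau_{i-1}^n,\tau_i^n],\qquad h_i^n=\tau_i^n-\tau_{i-1}^n,\qquad
 \Delta_i^nX=X_{\tau_i^n}-X_{\tau_{i-1}^n},
\]
and let $N_n(t)=\max\{i:\tau_i^n\le t\}$ and
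$\eta_n(t)=\tau^n_{N_n(t)}$. We often omit the superscript $n$. For
$s\in I_i^n$ set $\ell_n(s)=\tau_{i-1}^n$, $r_n(s)=\tau_i^n$,
$h_n(s)=h_i^n$, and
\[
 L_s^n=X_{s-}-X_{\ell_n(s)},\qquad Y_s^n=\sqrt n\,L_s^n,\qquad
 Y_s^{n,+}=\sqrt n\,(X_{r_n(s)}-X_s),
\]
with $Y_s^{n,+}=0$ if $r_n(s)=\infty$. The \emph{lag} $L^n$ is predictable.

A sequence of processes $\xi^n$ with values in a Euclidean space has
\emph{occupation law} $K$ if $K$ is a predictable probability kernel and
\[
 \int_0^t\varphi(\xi_s^n)\,ds\pto\int_0^tK_s(\varphi)\,ds
 \qquad(t>0,\ \varphi\in C_c^\infty).
\]
In the following conditions $t>0$ is arbitrary, and a hat denotes a
characteristic function.
\begin{enumerate}[leftmargin=3em]
\item[(A1)] \textbf{Size of the lag.} We have $\eta_n(t)\pto t$, and
$\int_0^t(\sqrt n\norm{L_s^n}+n\norm{L_s^n}^4)\,ds$ is tight.

\item[(A2)] \textbf{Reaction to a jump.} There are an optional process
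$\gamma$ with values in a Polish space $E$, and probability kernels
$\Pi_s^n(z,dy)$ and $\Lambda_s(z,dy)$ on $\R^d$, predictable as functions
of $(\omega,s,z)\in\Omega\times\R_+\times E$, with the following
properties for each $u\in\R^d$. For every stopping time $T$,
\begin{equation}\label{eq:response}
 \E\bigl[e^{\ii u\cdot Y_T^{n,+}}\mid\F_T\bigr]
 -\widehat\Pi_T^n(\gamma_T,u)\pto0
 \quad\text{on }\{T<\infty,\ \Delta X_T\ne0\}.
\end{equation}
For every $\eps>0$ and every Borel set $E'\subset E$,
\begin{equation}\label{eq:LLN}
 \int_0^t\!\int_{E'}\bigl\{e^{\ii u\cdot Y_s^n}\widehat\Pi_s^n(z,u)
 -\widehat\Lambda_s(z,u)\bigr\}\,\nu_s^\eps(dz)\,ds\pto0,
\end{equation}
where $ds\,\nu_s^\eps(dz)$ is the compensator of
$\sum_{s:\norm{\Delta X_s}>\eps}\delta_{(s,\gamma_s)}$.

\item[(A3)] \textbf{Second moments.} The sequence $Y^n$ has an occupation
law $K$, the integrals $\int_0^t\norm{Y_s^n}^2ds$ are tight, and for each
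$\delta>0$
\begin{equation}\label{eq:lindeberg}
 \lim_{\eps\to0}\limsup_n\Pp\Bigl(\int_0^t\norm{Y_s^n}^2
 \ind_{\{1/\eps<\norm{Y_s^n}\le\eps\sqrt n\}}\,ds>\delta\Bigr)=0.
\end{equation}
\end{enumerate}
The first part of (A1) is equivalent to $\sup_{s\le t}h_n(s)\pto0$ for all
$t$. In (A2), $\gamma_T$ records the information revealed at a jump, such
as its size or the new volatility. Relation \eqref{eq:response} can always
be arranged, by letting $\gamma_T$ be the sequence of conditional laws of
the $Y_T^{n,+}$. The content of (A2) is therefore the law of large numbers
\eqref{eq:LLN}.

Let $\cC$ be the class of differentiable functions $f:\R^d\to\R$ that are
$C^2$ near zero and satisfy
\[
 f(0)=0,\qquad Df(0)=0,\qquad
 D^2f(x)=A+\Phi(x)+o(\norm x)\quad(x\to0),
\]
where $A$ is a constant matrix and $\Phi$ is continuous and positively
homogeneous of degree one. Let $\cC_0$ be the subclass with $A=0$ and
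$\Phi=0$. It contains the test functions of \cite{Guo}.

\subsection{Statistic and stable limit}

For $f\in\cC$ put
\[
 F_t(f)=\sum_{s\le t}f(\Delta X_s)+\frac12\int_0^t\tr(Ac_s)\,ds,\qquad
 Z_t^n(f)=\sqrt n\bigl(V_t^n(f)-F_{\eta_n(t)}(f)\bigr).
\]
Let $(T_p)$ be stopping times that list the jumps of $X$ without
repetition. On an extension of the space, take marks $R_p$ which, given
$\F$, are independent with laws $\Lambda_{T_p}(\gamma_{T_p},\cdot)$. Take
also a real Brownian motion $B$ independent of $\F$ and of the marks.
Under (A3), Lemma~\ref{lem:average} shows that
$\int_0^tK_s(\norm y^2)\,ds<\infty$. We write $m_s$ and $\Sigma_s$ for the
mean and covariance of $K_s$, set to zero where the second moment is
infinite. Define
\begin{align}
 \beta_t&=\frac12\int_0^t\!\int\tr\bigl(\Phi(y)c_s\bigr)K_s(dy)\,ds,\notag\\
 J_t^\eps&=\sum_{p:\,T_p\le t,\ \norm{\Delta X_{T_p}}>\eps}
 \bigl\{Df(\Delta X_{T_p})R_p-m_{T_p}^\top A\,\Delta X_{T_p}\bigr\},
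 \label{eq:J}\\
 Z_t(f)&=\int_0^tm_s^\top A\,dX_s
 +\int_0^t\sqrt{\tr(Ac_sA\Sigma_s)}\,dB_s+\beta_t
 +\lim_{\eps\to0}J_t^\eps.\label{eq:Z}
\end{align}
For $f\in\cC_0$ all terms containing $A$ or $\Phi$ are zero, $K$ is not
needed, and
\[
 Z_t(f)=\sum_{p:\,T_p\le t}Df(\Delta X_{T_p})R_p.
\]
The arrow $\st$ denotes stable convergence in law relative to $\F$; see
\cite[Section VIII.5]{JS}.

\begin{theorem}\label{thm:main}
Assume \textnormal{(H0)}, \textnormal{(A1)} and \textnormal{(A2)}, and
let $f\in\cC$. If $f\notin\cC_0$, assume also \textnormal{(A3)}. Then the
limit in \eqref{eq:Z} exists in probability, locally uniformly in $t$, and
\begin{equation}\label{eq:functional}
 Z^n(f)\st Z(f)\qquad\text{in the Skorokhod space }\mathbb D(\R_+,\R).
\end{equation}
Moreover,
\begin{equation}\label{eq:fixed}
 \sqrt n\bigl(V_t^n(f)-F_t(f)\bigr)\st Z_t(f),
\end{equation}
jointly at any finitely many times $t$ for which
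$\sqrt n\,f(X_t-X_{\eta_n(t)})\pto0$.
\end{theorem}

\subsection{Predetermined grids}

Call the grid \emph{predetermined} if each $h_i^n$ is finite and
$\F_{\tau_{i-1}^n}$-measurable. This covers \eqref{eq:recursive}. It also
covers grids independent of $X$, once they are included in $\F_0$. Given a
predictable probability kernel $G_s(dv)$ on $[0,\infty)$, consider the
following conditions, for all $t,\delta>0$:
\begin{align}
 &\sum_{i\le N_n(t)}h_i^n\varphi(nh_i^n)\pto\int_0^tG_s(\varphi)\,ds
 \quad\text{for all bounded continuous }\varphi,\tag{P1}\\
 &\sqrt n\sum_{i\le N_n(t)}(h_i^n)^{3/2}\quad\text{is tight},\tag{P2}\\
 &\lim_{k\to\infty}\limsup_n\Pp\Bigl(n\sum_{i\le N_n(t)}(h_i^n)^2
 \ind_{\{nh_i^n>k\}}>\delta\Bigr)=0.\tag{P3}
\end{align}
The marks associated with $G$ are
\begin{equation}\label{eq:R}
 R_p=\sqrt{\Theta_p}\Bigl(\sqrt{U_p}\,\sigma_{T_p-}\Psi_p^-
 +\sqrt{1-U_p}\,\sigma_{T_p}\Psi_p^+\Bigr).
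\end{equation}
Given $\F$, the variables $\Theta_p\sim G_{T_p}$,
$U_p\sim\mathrm{Unif}(0,1)$ and $\Psi_p^\pm\sim N(0,I_{d'})$ are all
independent.

\begin{theorem}\label{thm:pred}
For predetermined grids the following statements are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Conditions \textnormal{(P1)} and \textnormal{(P2)} hold.
\item The convergence \eqref{eq:fixed} holds with the marks \eqref{eq:R}
for every $t$, every $f\in\cC_0$, and every $X$ that satisfies
\textnormal{(H1)} on the given filtered space or on its product with
another one.
\end{enumerate}
In that case, for such $X$ and $f$, the series $Z_t(f)$ converges
absolutely, \eqref{eq:functional} holds, and \eqref{eq:fixed} holds
jointly at finitely many times. If \textnormal{(P3)} holds as well, both
convergences extend to all $f\in\cC$. The kernel $K_s$ is then the law of
$\sqrt{\Theta U}\sigma_{s-}\Psi$, with $\Theta\sim G_s$, $U$ uniform and
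$\Psi$ standard normal, all independent.
\end{theorem}

Condition (P2) permits some durations of order $n^{-1/3}$. By comparison,
the mesh is of order $1/n$ in \cite{Guo}, and is $o_\Pp(n^{-\alpha})$ for
every $\alpha<1$ in \cite{BV}.

\begin{corollary}\label{cor:recursive}
Let $\theta$ be progressively measurable and strictly positive, with paths
that have left limits and are bounded on compact intervals. For the grid
\eqref{eq:recursive}, statement \textnormal{(b)} of
Theorem~\ref{thm:pred} holds with $\Theta_p=1/\theta_{T_p-}$ if and only if
\begin{equation}\label{eq:exact}
 \sqrt n\sum_{i\le N_n(t)+1}(h_i^n)^{3/2}\quad\text{is tight for every }t.
\end{equation}
\end{corollary}

If $1/\theta$ is locally bounded, then \eqref{eq:exact} is immediate, and
we recover \cite[Theorem 2.1]{Guo}.

\subsection{Exit times and level crossings}

Let $\cO\subset\R^d$ be a bounded connected open set with smooth boundary,
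containing the origin. Its \emph{exit grid} is
\begin{equation}\label{eq:exit}
 \tau_{i+1}^n=\inf\{s>\tau_i^n:\sqrt n(X_s-X_{\tau_i^n})\notin\cO\}.
\end{equation}
For a positive definite matrix $a$, let $W^a$ be a Brownian motion from
zero with covariance $a$, and let $\varsigma$ be its exit time from $\cO$.
The normalized Green measure is
\[
 \mathsf K^a(\varphi)=\frac1{\E\varsigma}\,
 \E\int_0^\varsigma\varphi(W_s^a)\,ds.
\]

For $d=1$, let $(x_j^n)_{j\in\mathbb Z}$ be deterministic increasing
levels, and put $w_n(x)=\sqrt n(x_{j+1}^n-x_j^n)$ on $[x_j^n,x_{j+1}^n)$.
We assume that these rescaled spacings lie in a fixed interval
$[w_-,w_+]\subset(0,\infty)$. We also assume that, for a probability kernel
$\varpi$,
\begin{equation}\label{eq:widths}
 \int_I\varphi(w_n(x))\,dx\longrightarrow\int_I\varpi_x(\varphi)\,dx
\end{equation}
for all bounded intervals $I$ and bounded continuous $\varphi$. A grid
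\emph{follows the levels} if there are $\F_{\tau_i}$-measurable indices
$j_i$ such that
\begin{equation}\label{eq:follow}
\begin{gathered}
 X_s\in[x_{j_i-1}^n,x_{j_i+1}^n]\quad(\tau_i\le s<\tau_{i+1},\ i\ge0),\\
 |X_{\tau_i}-x_{j_i}^n|\le|\Delta X_{\tau_i}|\quad(i\ge1).
\end{gathered}
\end{equation}
For example, let $x^n_{j_i}$ be a level nearest to $X_{\tau_i}$, and let
$\tau_{i+1}$ be the next exit time from $(x^n_{j_i-1},x^n_{j_i+1})$. This
always defines a grid, because each increment has size at least
$w_-/(2\sqrt n)$. The rule of \cite{VZ} waits instead for the exit from the
closed current cell, or from the two adjacent cells if $X_{\tau_i}$ is a
level. It also satisfies \eqref{eq:follow} with the nearest level. It is
therefore covered whenever its times do not accumulate, in particular when
the jumps have finite activity.

\begin{theorem}\label{thm:exit}
Assume \textnormal{(H0)}, and assume that $c$ is invertible
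$d\Pp\,ds$-almost everywhere. If $\norm{Y^n}\le C_0$ for a constant $C_0$
and $Y^n$ has an occupation law $K$, then \eqref{eq:functional} and
\eqref{eq:fixed} hold for all $f\in\cC$ and all $t$, with
$R_p\sim K_{T_p}$. These two conditions on $Y^n$ hold in the following cases.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item The grid is \eqref{eq:exit}. Then $K_s=\mathsf K^{c_s}$.
\item $d=1$ and the grid follows levels as above. Then $K_s$ is the law of
$w\xi$, where $w\sim\varpi_{X_{s-}}$ and $\xi$ is independent of $w$ with
density $(1-|y|)^+$.
\item $d=1$, $|Y^n|\le C_0$, and there is a predictable probability kernel
$\varrho$ such that
\[
 \sum_{i\le N_n(t)}(\Delta_i^nX)^2\psi(\sqrt n\Delta_i^nX)
 \pto\int_0^tc_s\varrho_s(\psi)\,ds\qquad(t>0,\ \psi\in C_c(\R)).
\]
Then $K_s$ is the law of $w\xi$, where $w\sim\varrho_s$ and $\xi$ is
independent of $w$ with density $2(1-y)$ on $[0,1]$.
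\end{enumerate}
\end{theorem}

\begin{remark}
In case (b) we have $m=0$, and $f(x)=x^2$ gives
\[
 Z_t(f)=\int_0^t\Bigl(\frac23\,c_s\int w^2\varpi_{X_s}(dw)\Bigr)^{1/2}dB_s
 +2\sum_{p:\,T_p\le t}\Delta X_{T_p}R_p.
\]
The law of $R_p$ depends only on $X_{T_p-}$, as conjectured in
\cite[Remark 3.2(iii)]{VZ}. Equal spacings give the limit in
\cite[Theorem 3.1]{VZ}.
\end{remark}

\begin{remark}
For $\cO=(-a_1,a_2)\subset\R$, the measure $\mathsf K^a$ is triangular
with mode zero and mean $(a_2-a_1)/3$. For $f(x)=x^3$ the limit then has
conditional mean $(a_2-a_1)[X,X]_t$. Koike and Liu \cite[Remark 7]{KL}
anticipated a bias of this kind under endogenous sampling.
\end{remark}

\section{The role of the conditions on the durations}\label{sec:role}

Proposition~\ref{prop:necessity} is the necessity half of
Theorem~\ref{thm:pred}. Proposition~\ref{prop:threshold} locates the
threshold in a family containing a counterexample of \cite{Guo}.
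Proposition~\ref{prop:reaction} shows that the law of large numbers for
the durations no longer determines the limit when the grid is not
predetermined.

\subsection{Necessity}

\begin{proposition}\label{prop:necessity}
In Theorem~\ref{thm:pred}, \textnormal{(b)} implies \textnormal{(a)}.
\end{proposition}

\begin{proof}
On a product space take a real Brownian motion $W'$ and a Poisson process
$N$ of rate $\lambda\in\{1,2\}$, independent of each other and of $\F$.
Given $\F$, the grid is deterministic. We use (b) only for $X=W'$ and
$X=W'+N$, and only for $C^2$ functions. Sums over $i$ run up to $N_n(t)$.

\emph{The mesh.} Let $f(x)=x^4$ and $\lambda=1$. By (b), $V_t^n(f)\pto0$
for $W'$ and $V_t^n(f)\pto N_t$ for $W'+N$. The two statistics agree on
$\{N_{\eta_n(t)}=0,\ N_t=1\}$. The probability of this event is
$e^{-t}\E[t-\eta_n(t)]$, and it must tend to zero. Hence the mesh vanishes.

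\emph{Condition \textnormal{(P2)}.} Take $X=W'$ and suppose that
$S_n=\sqrt n\sum_i|\Delta_i^nW'|^3$ is not tight. Then there are $\delta>0$
and $n_k\uparrow\infty$ with $\Pp(S_{n_k}>4^k)>\delta$. By monotone
convergence we can choose $\delta_k>0$ such that
$f_k(x)=((|x|-\delta_k)^+)^3$ satisfies
\[
 \Pp\bigl(\sqrt{n_k}\,V_t^{n_k}(f_k)>4^k\bigr)>\delta.
\]
The function $f=\sum_k2^{-k}f_k$ is $C^2$, and
$0\le f''(x)\le6|x|\sum_{k:\delta_k<|x|}2^{-k}=o(|x|)$. Yet
$\sqrt{n_k}\,V_t^{n_k}(f)>2^k$ with probability greater than $\delta$,
which contradicts (b). So $S_n$ is tight.

Given $\F$, the variable $S_n$ has the law of
$\sum_i\sqrt n\,h_i^{3/2}|\Psi_i|^3$ with standard normal $\Psi_i$. The
Paley--Zygmund inequality gives
\[
 \Pp\Bigl(S_n\ge\tfrac12\E|\Psi_1|^3\,\sqrt n\sum_ih_i^{3/2}\Bigm|\F\Bigr)
 \ge\frac{(\E|\Psi_1|^3)^2}{4\,\E\Psi_1^6},
\]
and (P2) follows.

\emph{Condition \textnormal{(P1)}.} Take $X=W'+N$ and a smooth $f$ with
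$f=0$ on $[-\frac13,\frac13]$ and $f(x)=x$ on $[\frac23,\frac43]$. With
probability tending to one, the left side of \eqref{eq:fixed} equals
$\sum_i\sqrt n\,\Delta_i^nW'\,\ind_{\{\Delta_i^nN\ge1\}}$. Given $\F$, the
characteristic function of this sum at $u$ is
\[
 \prod_i\bigl\{1-(1-e^{-\lambda h_i})\varphi(nh_i)\bigr\}
 =e^{-\lambda q_n}+o_\Pp(1),
\]
where $\varphi(v)=1-e^{-u^2v/2}$ and $q_n=\sum_ih_i\varphi(nh_i)$. The
conditional characteristic function of $Z_t(f)$ given $\F$ is
$e^{-\lambda q}$, with $q=\int_0^tG_s(\varphi)\,ds$. Thus
$\E[\Xi e^{-\lambda q_n}]\to\E[\Xi e^{-\lambda q}]$ for every bounded
$\F$-measurable $\Xi$. The choices $(\lambda,\Xi)=(2,1)$ and
$(1,e^{-q})$ give $\E(e^{-q_n}-e^{-q})^2\to0$.

Since also $\sum_ih_i\pto t$, the Laplace transform of
$\sum_ih_i\delta_{nh_i}$ converges in probability to that of
$\int_0^tG_s\,ds$ at each point of $[0,\infty)$. Every subsequence has a
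further subsequence along which this holds almost surely at all rational
points. The continuity theorem now gives (P1).
\end{proof}

\subsection{A degenerate intensity}

\begin{proposition}\label{prop:threshold}
Let $0<\alpha<1$, $\theta_0=1$, and $\theta_s=(s\wedge1)^\alpha$ for $s>0$.
The grid \eqref{eq:recursive} satisfies \eqref{eq:exact} if and only if
$\alpha\le2/3$.
\end{proposition}

\begin{proof}
We have $h_1=1/n$ and $h_2=n^{\alpha-1}$, so
$\sqrt n\,h_2^{3/2}=n^{3\alpha/2-1}$. This is bounded exactly when
$\alpha\le2/3$. For $i\ge3$ we have $h_i\le h_2\le\tau_{i-1}$, hence
$\tau_{i-1}\ge s/2$ for $s\in I_i$. Therefore
\[
 \sqrt n\sum_{3\le i\le N_n(t)+1}h_i^{3/2}
 =\sum_{3\le i\le N_n(t)+1}h_i\,\theta_{\tau_{i-1}}^{-1/2}
 \le\int_0^{t+1}\bigl(\tfrac s2\wedge1\bigr)^{-\alpha/2}ds<\infty.\qedhere
\]
\end{proof}

The case $\alpha=3/4$ is the counterexample in \cite[Proposition 3.2]{Guo}.

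\subsection{A grid that reacts to jumps}

\begin{proposition}\label{prop:reaction}
Let $X=W+N$, with $N$ a Poisson process, and let $f(x)=x^4$. Add the jump
times of $N$ to the regular grid. Conditions \textnormal{(P1)--(P3)} still
hold with $G_s=\delta_1$, but the limit is
$4\sum_{T_p\le t}\sqrt{U_p}\,\Psi_p^-$. Its conditional variance is half of
that on the regular grid.
\end{proposition}

\begin{proof}
Only $O_\Pp(1)$ intervals are changed, so (P1)--(P3) persist. The lag is a
Brownian increment over at most $1/n$ units of time, which gives (A1).
Outside a set of times of measure $O_\Pp(1/n)$ we have
$Y_s^n=\sqrt n(W_s-W_{\lfloor ns\rfloor/n})$. By the law of large numbers,
the occupation law of $Y^n$ is that of $\sqrt U\Psi$. Finally
$Y^{n,+}=0$ at every jump, so (A2) holds with $\Pi^n=\delta_0$ and with
this law as $\Lambda$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Joint stable convergence of the marks}\label{sec:marks}

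From now on $H$ is a finite horizon and $\eps\in(0,1)$. The letter $C$
denotes a constant and $\Gamma$ a finite random variable. Neither depends
on $n$, nor on $\eps$ unless this is shown. We use Lenglart's inequality
\cite[I.3.30]{JS} throughout. It shows that an increasing process is tight,
or small in probability, when its compensator is. The same holds for the
supremum of a locally square-integrable martingale and its predictable
bracket.

\subsection{Truncation and time averages}

Let $S_1<S_2<\cdots$ be the times of the jumps of norm greater than $\eps$.
Removing these jumps from $X$ leaves
\begin{equation}\label{eq:Xeps}
 X^\eps=X_0+\int_0^\cdot b_s^\eps\,ds+\int_0^\cdot\sigma_s\,dW_s+M^\eps,
 \qquad M^\eps=(x\ind_{\{\norm x\le\eps\}})\star(\mu-\nu).
\end{equation}
Under (H0) we have $\norm{b^\eps}\le\Gamma_\eps$ on $[0,H]$. The bracket
of $M^\eps$ has trace $\int_0^\cdot\kappa_s^\eps\,ds$, where
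$\kappa^\eps\le\Gamma$ on $[0,H]$ and $\kappa_s^\eps\downarrow0$ as
$\eps\downarrow0$. Put $Q^n=Y^n+Y^{n,+}$, so that
\[
 Q_s^n=\sqrt n\bigl(X_{r_n(s)}-X_{\ell_n(s)}-\Delta X_s\bigr)
 \qquad\text{if }r_n(s)<\infty.
\]
Write $R(S_j)=R_p$ on $\{S_j=T_p<\infty\}$. We set $S_0=r_n(0)=0$,
$r_n(\infty)=\infty$ and $Q_\infty^n=R(\infty)=0$.

The next lemma collects standard facts on weak convergence and Young
measures in the form we need. The weights in it need not be adapted.

\begin{lemma}\label{lem:average}
\textnormal{(a)} Let $\pi_s(dz)$ be a random kernel on a Polish space $E$
with $\int_0^H\pi_s(E)\,ds<\infty$. Let $\xi^n(s,z)$ be jointly measurable
random functions with $|\xi^n|\le\Gamma$, such that
$\int_0^t\int_{E'}\xi^n\,\pi_s(dz)\,ds\pto0$ for all $t\le H$ and all Borel
sets $E'$. Then
\[
 \sup_{t\le H}\Bigl|\int_0^t\!\int_E\cE_s^n\,g(s,z)\,\xi^n(s,z)\,
 \pi_s(dz)\,ds\Bigr|\pto0
\]
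for every jointly measurable random $g$ with
$\int_0^H\int|g|\,\pi_s(dz)\,ds<\infty$ almost surely, and every sequence
$\cE^n$ that is tight in $C([0,H])$.

\textnormal{(b)} Let $\xi^n$ have occupation law $K$. Let $\phi(s,y)$ be a
jointly measurable random function, continuous in $y$, with
$\int_0^H\sup_y|\phi(s,y)|\,ds<\infty$ almost surely. Then
\[
 \sup_{t\le H}\Bigl|\int_0^t\bigl\{\phi(s,\xi_s^n)
 -K_s(\phi(s,\cdot))\bigr\}\,ds\Bigr|\pto0.
\]
If $\int_0^H\norm{\xi_s^n}^2ds$ is tight, then
$\int_0^HK_s(\norm y^2)\,ds<\infty$ almost surely, and the bound on $\phi$
may be replaced by $|\phi(s,y)|\le\Gamma(1+\norm y)$.
\end{lemma}

\begin{proof}
(a) First take $\cE^n=1$ and integrate over all of $[0,H]$. The convergence
holds when $g$ is the indicator of $\Omega'\times[0,t]\times E'$ with
$\Omega'\in\F$. The admissible $g$ form a vector space. Since
$|\xi^n|\le\Gamma$, this space is closed under almost sure convergence in
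$L^1(\pi_s(dz)\,ds)$. The monotone class theorem and truncation give every
$g$. Replacing $g$ by $g\ind_{[0,t]}$ gives convergence at each $t$. It is
uniform, because the integrals have a modulus of continuity independent of
$n$. Finally, replace $\cE^n$ by a step function on a fixed partition of
$[0,H]$. The error is at most $\Gamma\int_0^H\int|g|\,\pi_s(dz)\,ds$ times
the modulus of continuity of $\cE^n$, which is small by tightness.

(b) Choose nonnegative $\varphi_1,\dots,\varphi_l\in C_c^\infty$ whose sum
is at most one and equals one on the ball of radius $k$. We may assume that
their supports meet this ball and have diameter at most $\delta\le1$. Pick
$y_j$ in the support of $\varphi_j$. Then
\[
 \Bigl|\phi(s,y)-\sum_j\phi(s,y_j)\varphi_j(y)\Bigr|
 \le\omega_s(\delta)+\norm{\phi(s,\cdot)}_\infty
 \Bigl(1-\sum_j\varphi_j(y)\Bigr),
\]
where $\omega_s$ is the modulus of continuity of $\phi(s,\cdot)$ on the
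ball of radius $k+1$. Part (a), with $E$ a single point, applies to every
product on either side. Letting $n\to\infty$, then $\delta\to0$, then
$k\to\infty$, proves the first claim.

Under the tightness assumption, the limits
$\int_0^HK_s(\norm y^2\wedge k)\,ds$ are tight in $k$, which gives the
second claim. Cutting off $\phi$ continuously beyond radius $k\ge1$ costs
at most
$2\Gamma k^{-1}\int_0^H(\norm{\xi_s^n}^2+K_s(\norm y^2))\,ds$, which gives
the third.
\end{proof}

\subsection{The joint limit}

The future of the grid may depend on each mark. The following lemma shows
that the marks are nevertheless conditionally independent in the limit.
It also includes a Brownian integral, which is needed only when $A\ne0$.

\begin{lemma}\label{lem:marks}
Assume \textnormal{(H0)}, \textnormal{(A1)} and \textnormal{(A2)}, and fix
$\eps$. Let $\alpha^n$ be progressively measurable $\R^{d'}$-valued
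processes with $\norm{\alpha^n}\le C\norm\sigma$, such that for all $t$
\[
 \int_0^t\alpha_s^n\,ds\pto0,\qquad
 \int_0^t\norm{\alpha_s^n}^2ds\pto\int_0^tv_s\,ds.
\]
Put $B^n=\int_0^\cdot\alpha_s^n\cdot dW_s$. Then, in
$C(\R_+)\times(\R^d)^{\mathbb N}$,
\[
 \bigl(B^n,(Q_{S_j}^n)_{j\ge1}\bigr)\st
 \Bigl(\int_0^\cdot\sqrt{v_s}\,dB_s,\ (R(S_j))_{j\ge1}\Bigr).
\]
\end{lemma}

\begin{proof}
Multiplying $\alpha^n$ and $v$ by $\ind_{\{\norm\sigma\le l\}}$ preserves
the hypotheses, by Lemma~\ref{lem:average}(a). For large $l$ it changes
nothing on $[0,H]$ with high probability. We may therefore assume that
$\alpha^n$ is uniformly bounded. Then $B^n$ is tight in $C(\R_+)$.

Let $\lambda$ be a deterministic step function supported in $[0,H]$, and put
\[
 \cE_t^n=\exp\Bigl(\ii\int_0^t\lambda_s\,dB_s^n
 +\frac12\int_0^t\lambda_s^2\norm{\alpha_s^n}^2ds\Bigr).
\]
These martingales are uniformly bounded, constant after $H$, and tight in
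$C([0,H])$. Fix $u_1,u_2,\ldots\in\R^d$. On $\{S_j\le H\}$ set
\[
 \zeta_j^n=e^{\ii u_j\cdot Q_{S_j}^n},\qquad
 \zeta_j=\widehat\Lambda_{S_j}(\gamma_{S_j},u_j),
\]
and set both equal to one elsewhere. The product
$P_k^n=\prod_{j\le k}\zeta_j^n$ is $\F_{r_n(S_k)}$-measurable. We show by
induction on $k\ge0$ that
\begin{equation}\label{eq:induction}
 \E[\Xi\,\cE_H^nP_k^n]\longrightarrow\E\Bigl[\Xi\prod_{j\le k}\zeta_j\Bigr]
 \qquad\text{for every bounded $\F$-measurable $\Xi$.}
\end{equation}
Let $\Xi_t$ be the c\`adl\`ag version of $\E[\Xi\mid\F_t]$.

\emph{Step 1: the Brownian integral after a jump.}
Write $d\langle\Xi,W\rangle_s=g_s\,ds$, where
$\E\int_0^H\norm{g_s}^2ds<\infty$. By Lemma~\ref{lem:average}(a) and
dominated convergence, the supremum over $t$ of the modulus of
\[
 \langle\Xi,\cE^n\rangle_t
 =\ii\int_0^t\lambda_s\cE_s^n\,\alpha_s^n\cdot g_s\,ds
\]
tends to zero in $L^1$. With the stopping time $\rho_n=r_n(S_k)$ we get
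\[
 \E\bigl[\Xi P_k^n(\cE_H^n-\cE_{\rho_n}^n)\bigr]
 =\E\bigl[P_k^n\bigl(\langle\Xi,\cE^n\rangle_H
 -\langle\Xi,\cE^n\rangle_{\rho_n}\bigr)\bigr]\longrightarrow0.
\]
The same holds with $P_{k-1}^n$ in place of $P_k^n$. Since the mesh
vanishes, $\cE_{\rho_n}^n-\cE_{S_k}^n\pto0$. Hence, for every bounded $\Xi$,
\begin{equation}\label{eq:stop}
 \E\bigl[\Xi P_k^n(\cE_H^n-\cE_{S_k}^n)\bigr]\to0,\qquad
 \E\bigl[\Xi P_{k-1}^n(\cE_H^n-\cE_{S_k}^n)\bigr]\to0.
\end{equation}
For $k=0$ the first relation is \eqref{eq:induction}. For $k\ge1$ it now
suffices to prove
\begin{equation}\label{eq:onemark}
 \E\bigl[\Xi\,\cE_{S_k}^nP_{k-1}^n(\zeta_k^n-\zeta_k)\bigr]\longrightarrow0.
\end{equation}
Indeed, \eqref{eq:stop} and \eqref{eq:onemark} give
$\E[\Xi\cE_H^nP_k^n]=\E[\Xi\zeta_k\cE_H^nP_{k-1}^n]+o(1)$, and the
induction hypothesis applies to $\Xi\zeta_k$.

\emph{Step 2: the increment after the jump.}
Up to $o(1)$, we may replace $\cE_{S_k}^nP_{k-1}^n$ in \eqref{eq:onemark}
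by the $\F_{S_k}$-measurable variable
\[
 \chi_n=\cE_{S_k}^nP_{k-1}^n\ind_{\{r_n(S_{k-1})<S_k\le H\}}.
\]
Then $\Xi$ may be replaced by $\Xi_{r_n(S_k)}$, and by right continuity it
may be replaced by $\Xi_{S_k}$ at a cost $o(1)$. Condition on $\F_{S_k}$
and use \eqref{eq:response}. The expectation in \eqref{eq:onemark} becomes
$\E[\Xi\,\chi_n\,\xi^n(S_k,\gamma_{S_k})]+o(1)$, where
\[
 \xi^n(s,z)=e^{\ii u_k\cdot Y_s^n}\widehat\Pi_s^n(z,u_k)
 -\widehat\Lambda_s(z,u_k).
\]

\emph{Step 3: the jump sees a time average.}
On predictable functions $q(s,z)$, the measure
$q\mapsto\E[\Xi\,q(S_k,\gamma_{S_k})\ind_{\{S_k<\infty\}}]$ is dominated by
$\norm\Xi_\infty$ times the measure
\[
 q\mapsto\E\bigl[q(S_k,\gamma_{S_k})\ind_{\{S_k<\infty\}}\bigr]
 =\E\int_{S_{k-1}}^{S_k}\!\int_Eq(s,z)\,\nu_s^\eps(dz)\,ds.
\]
It therefore has a bounded predictable density $\widetilde\Xi$, which does
not depend on $n$. Apply this to the predictable function
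$q=P_{k-1}^n\ind_{\{r_n(S_{k-1})<s\le H\}}\cE_s^n\xi^n$. We obtain
\[
 \E[\Xi\chi_n\xi^n(S_k,\gamma_{S_k})]
 =\E\Bigl[P_{k-1}^n\int_{(r_n(S_{k-1}),\,S_k\wedge H]}\int_E
 \cE_s^n\,\widetilde\Xi\,\xi^n\,\nu_s^\eps(dz)\,ds\Bigr].
\]
The double integral tends to zero in probability, by \eqref{eq:LLN} and the
uniformity in Lemma~\ref{lem:average}(a). It is dominated by a constant
times $\int_{S_{k-1}}^{S_k}\nu_s^\eps(E)\,ds$, whose mean is at most one.
This proves \eqref{eq:onemark}, and hence \eqref{eq:induction}.

The factor $\exp(\frac12\int\lambda_s^2\norm{\alpha_s^n}^2ds)$ in
$\cE_H^n$ converges boundedly in probability, so its reciprocal can be
absorbed into $\Xi$. Then \eqref{eq:induction} is the convergence of the
weighted joint characteristic functions of the increments of $B^n$ and of
the marks up to time $H$. Tightness of $B^n$ and the fact that
$\Pp(H<S_j<\infty)\to0$ as $H\to\infty$ finish the proof.
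\end{proof}

\section{Two key lemmas}\label{sec:lemmas}

The first lemma reduces the statistic to the quantities in
Lemma~\ref{lem:marks}. The second is used to compute occupation laws.

\subsection{An expansion of the error}

Call a family of processes indexed by $(n,\eps)$ \emph{negligible} if its
supremum norm on $[0,H]$ tends to zero in probability when first
$n\to\infty$ and then $\eps\to0$, in the sense of
$\lim_\eps\limsup_n$. Including the unfinished interval in the statistic
gives
\[
 \overline Z_t^n=\sqrt n\bigl(V_t^n(f)+f(X_t-X_{\eta_n(t)})-F_t(f)\bigr),
 \qquad Z_t^n(f)=\overline Z_{\eta_n(t)}^n.
\]
Let $\psi_\eps$ be the projection onto the closed ball of radius
$1/(2\eps)$, and define
\begin{align*}
 B_t^{n,\eps}&=\int_0^t\bigl(\psi_\eps(Y_s^n)-K_s(\psi_\eps)\bigr)^\top
 A\sigma_s\,dW_s,\\
 Z_t^{n,\eps}&=\int_0^tm_s^\top A\,dX_s^\eps+\beta_t+B_t^{n,\eps}
 +\sum_{j:\,S_j\le t}Df(\Delta X_{S_j})Q_{S_j}^n.
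\end{align*}
Let $\mathcal T^{n,\eps}$ be the complement of
$\bigcup_{j\ge1}[S_j,r_n(S_j))$. It contains all grid times.

\begin{lemma}\label{lem:expansion}
Under the hypotheses of Theorem~\ref{thm:main}, the family
$(\overline Z^n-Z^{n,\eps})\ind_{\mathcal T^{n,\eps}}$ is negligible.
\end{lemma}

\begin{proof}
Take $\eps$ so small that $f$ is $C^2$ near the closed ball of radius
$3\eps$. The mesh vanishes, and the jumps of $X^\eps$ have norm at most
$\eps$. So, with probability tending to one, every grid interval that meets
$[0,H]$ ends before $H+1$ and contains at most one $S_j$, and $X^\eps$
oscillates by at most $2\eps$ on its closure. The pathwise identities below
hold on this event.

\emph{Step 1: a large jump.}
Let $S=S_j\le H$ and $r=r_n(S)$. Then
\[
 \overline Z_r^n-\overline Z_{S-}^n
 =\sqrt n\bigl\{f(\Delta X_S+n^{-1/2}Q_S^n)-f(\Delta X_S)\bigr\}
 -\sqrt n\,f(L_S^n)-\sqrt n\bigl(F_r(f)-F_S(f)\bigr).
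\]
By Lemma~\ref{lem:marks}, $Q_S^n$ is tight. The first term is therefore
$Df(\Delta X_S)Q_S^n+o_\Pp(1)$.

The compensator of $\sum_{S_j\le H}\norm{Y_{S_j}^n}$ is at most
$\Gamma_\eps\int_0^H\norm{Y_s^n}\,ds$, so $Y_S^n$ is tight by (A1). Since
$f(x)=O(\norm x^2)$, the second term vanishes.

With probability tending to one, $\norm{L^n}>\eps$ on $(S,r]$. The
fourth-power term in (A1) then forces $r-S=O_\Pp(1/n)$. Now
$|F_r(f)-F_S(f)|$ is at most $C$ times the increment of
$\tr[X^\eps,X^\eps]$ over $(S,r]$, whose compensator is at most
$\Gamma(r-S)$. So the third term vanishes as well.

\emph{Step 2: the remaining times.}
Put $g(x)=f(x)-\frac12x^\top Ax$ and
\[
 \Upsilon(y,x)=g(y+x)-g(y)-g(x)-Dg(y)x.
\]
Let $\iota_s$ be the indicator that $\norm{L_s^n}\le2\eps$ and
$s\notin\bigcup_j(S_j,r_n(S_j)]$. It is predictable, and on our event the
second requirement implies the first. In particular
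$\int_0^H(1-\iota_s)\,ds\pto0$.

On each stretch $[r_n(S_{j-1}),S_j)$, the increments of $\overline Z^n$
involve $f$ only on the ball of radius $2\eps$, so It\^o's formula applies
there. For $t\in\mathcal T^{n,\eps}\cap[0,H]$ it gives
\[
 \overline Z_t^n=\sum_{j:\,S_j\le t}
 \bigl(\overline Z_{r_n(S_j)}^n-\overline Z_{S_j-}^n\bigr)
 +\mathsf C_t^1+\mathsf C_t^2+\mathsf C_t^3+\mathsf C_t^4,
\]
where
\begin{align*}
 \mathsf C_t^1&=\sqrt n\int_0^t\iota_sDg(L_s^n)\,dX_s^\eps,&
 \mathsf C_t^2&=\sqrt n\sum_{s\le t}\iota_s\Upsilon(L_s^n,\Delta X_s^\eps),\\
 \mathsf C_t^3&=\frac{\sqrt n}2\int_0^t\iota_s\tr\bigl(D^2g(L_s^n)c_s\bigr)ds,&
 \mathsf C_t^4&=\int_0^t\iota_s(Y_s^n)^\top A\,dX_s^\eps.
\end{align*}

Let $a_\eps=\sup_{0<\norm x\le3\eps}\norm{D^2g(x)}/\norm x$. It stays
bounded as $\eps\to0$, and it tends to zero if $f\in\cC_0$. On this ball
$\norm{Dg(x)}\le a_\eps\norm x^2/2$ and $|g(x)|\le a_\eps\norm x^3/6$.
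As in \cite[Lemma 5.2]{Guo},
\begin{equation}\label{eq:taylor}
 |\Upsilon(y,x)|\le3a_\eps\norm y\norm x^2
 \qquad(\norm y\le2\eps,\ \norm x\le\eps).
\end{equation}
Indeed, if $\norm x\le\norm y$, use
$|g(y+x)-g(y)-Dg(y)x|\le a_\eps\norm y\norm x^2$ and bound $g(x)$ directly.
Otherwise use $|g(y+x)-g(x)|\le2a_\eps\norm y\norm x^2$ and bound the other
two terms directly.

The drift part of $\mathsf C^1$ is at most
$\Gamma_\eps\sqrt n\int_0^H\norm{L_s^n}^2ds$. By H\"older's inequality and
(A1),
\[
 \sqrt n\int_0^H\norm{L_s^n}^2ds\le n^{-1/6}
 \Bigl(\sqrt n\int_0^H\norm{L_s^n}\,ds\Bigr)^{2/3}
 \Bigl(n\int_0^H\norm{L_s^n}^4ds\Bigr)^{1/3}\pto0.
\]
The bracket of the martingale part of $\mathsf C^1$, and by
\eqref{eq:taylor} the compensator of the variation of $\mathsf C^2$, are
bounded respectively by
\[
 \Gamma a_\eps^2\,n\int_0^H\iota_s\norm{L_s^n}^4ds
 \qquad\text{and}\qquad
 3a_\eps\int_0^H\norm{Y_s^n}\kappa_s^\eps\,ds.
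\]
If $f\in\cC_0$, both are negligible by (A1), since $a_\eps\to0$. Otherwise
they are negligible by (A3). For the first, use
$n\iota_s\norm{L_s^n}^4\le4\eps^2\norm{Y_s^n}^2$. For the second, use the
Cauchy--Schwarz inequality and $\int_0^H(\kappa_s^\eps)^2ds\to0$.

By the homogeneity of $\Phi$, the process $\mathsf C^3$ differs from
$\frac12\int_0^\cdot\iota_s\tr(\Phi(Y_s^n)c_s)\,ds$ by at most
$\Gamma a'_\eps\int_0^H\norm{Y_s^n}\,ds$, with constants $a'_\eps\to0$.
This completes the proof for $f\in\cC_0$.

\emph{Step 3: the quadratic and cubic terms.}
Now (A3) holds, so $\int_0^H(1-\iota_s)\norm{Y_s^n}\,ds\pto0$ by the
Cauchy--Schwarz inequality. Lemma~\ref{lem:average}(b) then shows that
$\mathsf C^3-\beta$ is negligible. It also shows that, for fixed $\eps$, the
drift part of $\mathsf C^4$ converges uniformly in probability to
$\int_0^\cdot m_s^\top Ab_s^\eps\,ds$.

Let $\overline M^\eps=\int_0^\cdot\sigma_s\,dW_s+M^\eps$. The martingale
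part of $\mathsf C^4-\int_0^\cdot m_s^\top A\,dX_s^\eps-B^{n,\eps}$ is
\begin{multline*}
 \int_0^\cdot\bigl(\iota_sY_s^n-\psi_\eps(Y_s^n)\bigr)^\top A\,d\overline M_s^\eps
 +\int_0^\cdot\bigl(K_s(\psi_\eps)-m_s\bigr)^\top A\,d\overline M_s^\eps\\
 +\int_0^\cdot\bigl(\psi_\eps(Y_s^n)-K_s(\psi_\eps)\bigr)^\top A\,dM_s^\eps.
\end{multline*}
The first integral is negligible by \eqref{eq:lindeberg}, because
\[
 \norm{\iota_sY_s^n-\psi_\eps(Y_s^n)}^2
 \le\norm{Y_s^n}^2\ind_{\{1/(2\eps)<\norm{Y_s^n}\le2\eps\sqrt n\}}
 +(2\eps)^{-2}(1-\iota_s).
\]
The bracket of the second is at most
$\Gamma\int_0^HK_s(\norm{\psi_\eps(y)-y}^2)\,ds$. The bracket of the third
is at most
$C\int_0^H\norm{\psi_\eps(Y_s^n)-K_s(\psi_\eps)}^2\kappa_s^\eps\,ds$, whose
limit in $n$ is at most $C\int_0^HK_s(\norm y^2)\kappa_s^\eps\,ds$ by
Lemma~\ref{lem:average}(b). Both bounds vanish with $\eps$, by dominated
convergence.
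\end{proof}

\subsection{It\^o's formula at the scale of the grid}

\begin{lemma}\label{lem:micro}
Assume \textnormal{(H0)} and fix $t$.

\textnormal{(a)} Let $u_i=u_i^n$ be $\F_{\tau_{i-1}}$-measurable random
$C^2$ functions on $\R^d$ whose first and second derivatives are bounded by
a common constant. If $d=1$, it is enough that the $u_i'$ be bounded and
Lipschitz, with a common constant. Then
\[
 \frac1n\sum_i\Bigl\{u_i\bigl(\sqrt n(X_{\tau_i\wedge t}
 -X_{\tau_{i-1}\wedge t})\bigr)-u_i(0)\Bigr\}
 -\frac12\sum_i\int_{I_i\cap[0,t]}\tr\bigl(c_sD^2u_i(Y_s^n)\bigr)ds\pto0.
\]

\textnormal{(b)} If $\mathcal I_n\subset\{1,\dots,N_n(t)\}$ is a random set
with $O_\Pp(n)$ elements, then
$n^{-1/2}\sum_{i\in\mathcal I_n}\norm{\Delta X_{\tau_i}}\pto0$.
\end{lemma}

\begin{proof}
(a) Apply It\^o's formula on each interval. In dimension one it remains
valid for functions with a Lipschitz derivative
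\cite[Theorem IV.71]{Protter}. The difference in the statement is the sum
of a stochastic integral and a jump term. The integral is with respect to
$X$ and its integrand is bounded by $Cn^{-1/2}$, so it vanishes. The jump
term is at most
$C\sum_{s\le t}(\norm{\Delta X_s}^2\wedge n^{-1/2}\norm{\Delta X_s})$,
which vanishes by dominated convergence.

(b) For each $\delta>0$ the quantity is at most
\[
 n^{-1/2}\sum_{s\le t}\norm{\Delta X_s}\ind_{\{\norm{\Delta X_s}>\delta\}}
 +\Bigl(\frac{\#\mathcal I_n}n\Bigr)^{1/2}
 \Bigl(\sum_{s\le t}\norm{\Delta X_s}^2
 \ind_{\{\norm{\Delta X_s}\le\delta\}}\Bigr)^{1/2}.
\]
Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Proofs of the theorems}\label{sec:proofs}

\subsection{General grids}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: fixed $\eps$.}
Let $\Sigma_s^\eps$ be the covariance of $\psi_\eps$ under $K_s$. By
Lemma~\ref{lem:average}(b), the integrand of $B^{n,\eps}$ satisfies the
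hypotheses of Lemma~\ref{lem:marks} with
$v_s^\eps=\tr(Ac_sA\Sigma_s^\eps)$. For $f\in\cC_0$ both are zero. For
fixed $\omega$, the path $Z^{n,\eps}$ is a continuous function of
$B^{n,\eps}$ and the marks. Hence
\[
 Z^{n,\eps}\st Z^\eps:=\int_0^\cdot m_s^\top A\,dX_s+\beta
 +\int_0^\cdot\sqrt{v_s^\eps}\,dB_s+J^\eps.
\]

The processes $Z^{n,\eps}\circ\eta_n$ have the same limit. To see this,
pass to a subsequence along which the mesh vanishes almost surely. The
discretization of a fixed c\`adl\`ag path then converges to that path in
the Skorokhod topology \cite[VI.6.37]{JS}. Apply this to the pair formed by
$\int_0^\cdot m_s^\top A\,dX_s^\eps+\beta$ and the counting process of the
$S_j$. On compact intervals, the resulting time changes eventually match
each $r_n(S_j)$ with $S_j$. They change $B^{n,\eps}$ by $o_\Pp(1)$, because
this sequence is tight in $C(\R_+)$. So the Skorokhod distance between
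$Z^{n,\eps}\circ\eta_n$ and $Z^{n,\eps}$ tends to zero in probability.

\emph{Step 2: existence of the limit.}
Let $J^{n,\eps}$ be the sum \eqref{eq:J} with $Q_{T_p}^n$ in place of $R_p$.
For $\eps'<\eps$,
\[
 J^{n,\eps}-J^{n,\eps'}=(Z^{n,\eps}-\overline Z^n)
 -(Z^{n,\eps'}-\overline Z^n)-(B^{n,\eps}-B^{n,\eps'}).
\]
Lemma~\ref{lem:expansion} controls the first two terms at grid times. The
bracket of the last term has a limit bounded by
$\Gamma\int_0^HK_s(\norm{\psi_\eps-\psi_{\eps'}}^2)\,ds$, which vanishes as
$\eps,\eps'\to0$.

With probability tending to one, the jumps of norm greater than $\eps'$ in
$[0,H]$ lie in distinct completed intervals. The supremum of
$|J^{n,\eps}-J^{n,\eps'}|$ over $[0,H]$ is then attained at a grid time. By
Lemma~\ref{lem:marks} it converges in law to
$\sup_{t\le H}|J_t^\eps-J_t^{\eps'}|$. The portmanteau theorem shows that
$J^\eps$ is Cauchy for uniform convergence on $[0,H]$ in probability.
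Also $v^\eps\to\tr(AcA\Sigma)$ in $L^1([0,H])$ almost surely, by dominated
convergence. Thus $Z(f)$ exists, and $Z^\eps\to Z(f)$ locally uniformly in
probability.

\emph{Step 3: conclusion.}
By Lemma~\ref{lem:expansion}, $Z^n(f)-Z^{n,\eps}\circ\eta_n$ is negligible
for each $H$. Together with Steps 1 and 2, this gives
\eqref{eq:functional}.

A fixed time $t$ is almost surely not a jump time. Hence
$t\in\mathcal T^{n,\eps}$ with probability tending to one, and
$Z_t^{n,\eps}-Z_{\eta_n(t)}^{n,\eps}\pto0$. Lemma~\ref{lem:expansion} gives
$\overline Z_t^n-Z_t^n(f)\pto0$, that is,
\[
 \sqrt n\bigl(V_t^n(f)-F_t(f)\bigr)
 =Z_t^n(f)-\sqrt n\,f(X_t-X_{\eta_n(t)})+o_\Pp(1).
\]
Since $Z(f)$ has no fixed time of discontinuity, \eqref{eq:fixed} follows.
\end{proof}

\subsection{Predetermined grids}

\begin{proof}[Proof of Theorem~\ref{thm:pred}]
In view of Proposition~\ref{prop:necessity}, we assume (P1) and (P2).
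They persist on product spaces. Stop $X$ when the quantity in (H0) first
exceeds a large constant, and delete the jumps larger than that constant,
keeping the same grid. This changes nothing on a given compact interval
with high probability. We may therefore assume that
\[
 \norm{b_s}+\norm{\sigma_s}+\int\norm x^2\nu_s(dx)\le C.
\]
We verify the hypotheses of Theorem~\ref{thm:main}. Sums over $i$ are
restricted to $\{\tau_i\le H\}$, an event in $\F_{\tau_{i-1}}$.

\emph{Step 1: condition \textnormal{(A1)}.}
Taking $\varphi=1$ in (P1) gives $\eta_n(t)\pto t$. Put
$D_i=\sup_{s\in I_i}\norm{X_s-X_{\tau_{i-1}}}$. Doob's inequality gives
$\E[D_i^2\mid\F_{\tau_{i-1}}]\le Ch_i$ on $\{\tau_i\le H\}$. By
subadditivity of the square root,
\[
 \sqrt n\int_0^{\eta_n(H)}\norm{L_s^n}\,ds
 +\Bigl(n\int_0^{\eta_n(H)}\norm{L_s^n}^4ds\Bigr)^{1/2}
 \le\sqrt n\sum_i\bigl(h_iD_i+h_i^{1/2}D_i^2\bigr).
\]
The discrete compensator of the right side is at most
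$C\sqrt n\sum_ih_i^{3/2}$. Since $H$ is arbitrary, (P2) gives (A1).

Condition (P2) says that $\int_0^{\eta_n(H)}\sqrt{nh_n(s)}\,ds$ is tight.
We note two consequences. First, the set $\{s\le H:nh_n(s)>k\}$ has small
Lebesgue measure in probability, as $n\to\infty$ and then $k\to\infty$.
Second, $h_n$ is predictable, so compensation shows that $nh_n(S_j)$ is
tight on $\{S_j<\infty\}$. Hence $nh_n(T)$ is tight on
$\{T<\infty,\Delta X_T\ne0\}$ for every stopping time $T$.

\emph{Step 2: local Gaussian approximation.}
Fix $k$. Let $\rho_n$ be either $T\wedge H$ for a stopping time $T$, or
$s-k/n$ for a fixed $s\in(0,H]$. We claim that
\begin{equation}\label{eq:local}
 \sqrt n\sup_{u\le k/n}\bigl\lVert X_{\rho_n+u}-X_{\rho_n}
 -\sigma_{\rho_n}(W_{\rho_n+u}-W_{\rho_n})\bigr\rVert\pto0.
\end{equation}
Almost surely, $(\rho_n,\rho_n+k/n]$ contains no $S_j$ for large $n$, so we
may replace $X$ by $X^\eps$. By \eqref{eq:Xeps}, the second moment is then
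at most
\[
 \frac{C_\eps k^2}n+Ck\,\E\Bigl[\sup_{u\le H+1}\kappa_u^\eps
 +\sup_{u<k/n}\norm{\sigma_{\rho_n+u}-\sigma_{\rho_n}}^2\Bigr].
\]
By (H1) this vanishes as $n\to\infty$ and then $\eps\to0$, which proves
\eqref{eq:local}.

The time $r_n(T)$ is $\F_T$-measurable. So \eqref{eq:local} and the
tightness of $nh_n(T)$ give \eqref{eq:response}, with
\[
 \gamma=\sigma,\qquad
 \Pi_s^n(z,\cdot)=N\bigl(0,\,n(r_n(s)-s)\,zz^\top\bigr).
\]

\emph{Step 3: the law of large numbers.}
Let $\varphi\in C_c^\infty(\R^d\times\R)$, and put
$\bar\varphi(v,z)=\E\,\varphi(\sqrt{vU}z\Psi,\,v(1-U))$. We show that
\begin{equation}\label{eq:pairlaw}
 \int_0^H\varphi\bigl(Y_s^n,\,n(r_n(s)-s)\bigr)ds
 \pto\int_0^H\!\int\bar\varphi(v,\sigma_{s-})\,G_s(dv)\,ds.
\end{equation}
For fixed $s$, \eqref{eq:local} shows that
$Y_s^n-\sqrt n\sigma_{\ell_n(s)}(W_s-W_{\ell_n(s)})\pto0$ on
$\{nh_n(s)\le k\}$. By Fubini's theorem and Step 1, the left side of
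\eqref{eq:pairlaw} is, up to $o_\Pp(1)$,
\[
 \sum_i\int_{I_i}\varphi\bigl(\sqrt n\sigma_{\tau_{i-1}}
 (W_s-W_{\tau_{i-1}}),\,n(\tau_i-s)\bigr)ds.
\]
The $i$th term is bounded by $Ch_i$, and its conditional mean given
$\F_{\tau_{i-1}}$ is $h_i\bar\varphi(nh_i,\sigma_{\tau_{i-1}})$. Since
$\E\sum_ih_i^2\to0$, the sum equals
$\int_0^H\bar\varphi(nh_n(s),\sigma_{\ell_n(s)})\,ds+o_\Pp(1)$. The function
$\bar\varphi$ is Lipschitz in $z$, uniformly for $v\le k$, so
$\sigma_{\ell_n(s)}$ may be replaced by $\sigma_{s-}$. By (P1), $nh_n$ has
occupation law $G$. Lemma~\ref{lem:average}(b) now gives
\eqref{eq:pairlaw}.

Thus the pair $(Y_s^n,n(r_n(s)-s))$ has an occupation law, and its first
marginal is the kernel $K_s$ in the statement. Apply
Lemma~\ref{lem:average}(b) to this pair and to
\[
 \phi(s,y,w)=\int_{E'}\exp\bigl(\ii u\cdot y
 -\tfrac12|w|\,\norm{z^\top u}^2\bigr)\nu_s^\eps(dz).
\]
This gives \eqref{eq:LLN}, where $\Lambda_s(z,\cdot)$ is the law of
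$\sqrt\Theta(\sqrt U\sigma_{s-}\Psi^-+\sqrt{1-U}z\Psi^+)$ with
$\Theta\sim G_s$. So (A2) holds with the marks \eqref{eq:R}.

\emph{Step 4: functions in $\cC_0$.}
Theorem~\ref{thm:main} gives \eqref{eq:functional}. Condition (P2) at time
$t+1$ implies $t-\eta_n(t)=O_\Pp(n^{-1/3})$. By Doob's inequality on a
deterministic window ending at $t$, we get
$X_t-X_{\eta_n(t)}=O_\Pp(n^{-1/6})$. Since $f(x)=o(\norm x^3)$,
\eqref{eq:fixed} holds at every $t$.

Conditions (P1) and (P2) also give $\int_0^tG_s(\sqrt v)\,ds<\infty$. By
compensation, $\sum_{T_p\le t}\norm{\Delta X_{T_p}}^2G_{T_p}(\sqrt v)$ is
finite. The terms of $Z_t(f)$ therefore have summable conditional first
absolute moments, and the series converges absolutely.

\emph{Step 5: condition \textnormal{(A3)} under \textnormal{(P3)}.}
The conditional mean of $\int_{I_i}\norm{Y_s^n}^2ds$ is at most $Cnh_i^2$.
By (P3), $\int_0^t\norm{Y_s^n}^2ds$ is tight, and the intervals with
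$nh_i>k$ contribute little to it when $k$ is large.

On the other intervals write $L^n=L'+L''+L'''$. Here $L'$ is the lag of
$\int\sigma\,dW$, $L''$ is the lag of
$\int b^{\sqrt\eps}ds+M^{\sqrt\eps}$, and $L'''$ is the lag of the sum of
the jumps larger than $\sqrt\eps$. Then
\[
 \norm{Y^n}^2\ind_{\{1/\eps<\norm{Y^n}\le\eps\sqrt n\}}
 \le16\eps^2n^2\norm{L'}^4+4n\norm{L''}^2+\eps^2n\ind_{\{L'''\ne0\}}.
\]
Given $\F_{\tau_{i-1}}$ and on $I_i$, the fourth moment of $L'$ is at most
$Ch_i^2$, and $L'''\ne0$ has probability at most $Ch_i/\eps$. So the
expected integral of the right side over the intervals with $nh_i\le k$ is
at most
\[
 Ck^2\eps^2+\frac{C_\eps k^2}n
 +Ck\,\E\int_0^H\kappa_s^{\sqrt\eps}\,ds+Ck\eps.
\]
Let $n\to\infty$, then $\eps\to0$, then $k\to\infty$. This proves
\eqref{eq:lindeberg}.

Finally, (P3) implies $t-\eta_n(t)=o_\Pp(n^{-1/2})$, and hence
$X_t-X_{\eta_n(t)}=o_\Pp(n^{-1/4})$. Theorem~\ref{thm:main} gives both
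convergences for every $f\in\cC$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:recursive}]
A function with left limits differs from them at countably many points
only. The predictable set $\{\theta_{s-}=0\}$ therefore has Lebesgue-null
sections, and almost surely contains no jump of $X$. Off this set put
$G_s=\delta_{1/\theta_{s-}}$, and on it put $G_s=\delta_0$.

Under \eqref{eq:exact}, (P2) holds and the mesh vanishes. Hence
$\int_0^t|\varphi(1/\theta_{\ell_n(s)})-G_s(\varphi)|\,ds\pto0$ for bounded
continuous $\varphi$, by dominated convergence. This is (P1). Conversely,
(P1) and (P2) at time $t+1$ imply the tightness in \eqref{eq:exact} at time
$t$. Apply Theorem~\ref{thm:pred}.
\end{proof}

\subsection{Exit times and level crossings}

\begin{proof}[Proof of Theorem~\ref{thm:exit}]
Suppose that $\norm{Y^n}\le C_0$. Since $c$ is invertible almost
everywhere, almost surely $X$ is constant on no interval. It oscillates by
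at most $2C_0/\sqrt n$ on each $[\tau_{i-1},\tau_i)$, so the mesh vanishes.
Thus (A1) holds. We also record that
\begin{equation}\label{eq:RV}
 \sum_{i\le N_n(t)}\norm{\Delta_i^nX}^2
 =\tr[X,X]_{\eta_n(t)}+2\int_0^{\eta_n(t)}L_s^n\cdot dX_s=O_\Pp(1).
\end{equation}
A jump of norm greater than $2C_0/\sqrt n$ must occur at a grid time, since
otherwise the bound on $Y^n$ would fail just after it. So
\eqref{eq:response} holds with $\Pi^n=\delta_0$ and constant $\gamma$. If
$Y^n$ has occupation law $K$, then (A3) holds, and
Lemma~\ref{lem:average}(b) gives \eqref{eq:LLN} with $\Lambda=K$. Moreover
$\sqrt nf(X_t-X_{\eta_n(t)})=O(n^{-1/2})$. The first assertion follows from
Theorem~\ref{thm:main}.

It remains to compute $K$ in the three cases. Fix $\varphi\in C_c^\infty$.

\emph{Case \textnormal{(a)}.}
Here $Y^n\in\overline\cO$ and $\sqrt n\Delta_i^nX\notin\cO$. The increments
thus have norm at least a constant times $n^{-1/2}$. Hence the times do not
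accumulate, and $N_n(t)=O_\Pp(n)$ by \eqref{eq:RV}. For a positive definite
matrix $a$, let $u_a$ solve
\[
 \tfrac12\tr(aD^2u_a)=\varphi-\mathsf K^a(\varphi)\quad\text{in }\cO,
 \qquad u_a=0\quad\text{on }\partial\cO.
\]
By Schauder theory, $u_a$ exists and extends to a compactly supported $C^2$
function on $\R^d$. Its second derivatives are bounded on $\overline\cO$,
uniformly for $a$ in any compact set $\mathcal K$ of positive definite
matrices \cite[Theorems 3.7, 6.6, 6.14 and Lemma 6.37]{GT}.

Dynkin's formula for $W^a$ gives $u_a(0)=0$. Dynkin's formula for $W^{a'}$
then gives $\mathsf K^{a'}(\tr(a'D^2u_a))=0$. Consequently
\[
 \mathsf K^{a'}(\varphi)-\mathsf K^a(\varphi)
 =\tfrac12\mathsf K^{a'}\bigl(\tr((a-a')D^2u_a)\bigr).
\]
Thus $\mathsf K^a$ is continuous in $a$, and for $a,a'\in\mathcal K$ and
$y\in\overline\cO$,
\begin{equation}\label{eq:freeze}
 \bigl|\varphi(y)-\mathsf K^{a'}(\varphi)
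 -\tfrac12\tr(a'D^2u_a(y))\bigr|\le C_{\mathcal K}\norm{a-a'}.
\end{equation}

The segment from $Y_{\tau_i}^n$ to $\sqrt n\Delta_i^nX$ meets $\partial\cO$,
so $|u_a(\sqrt n\Delta_i^nX)|\le C\sqrt n\norm{\Delta X_{\tau_i}}$. The two
parts of Lemma~\ref{lem:micro} give
\[
 \int_0^t\tr\bigl(c_sD^2u_a(Y_s^n)\bigr)ds\pto0\qquad\text{for all }t.
\]
By Lemma~\ref{lem:average}(a) we may insert the weight
$\ind_{\{c_s\in\mathcal B\}}$, for any Borel set $\mathcal B$. Split
$\mathcal K$ into finitely many Borel sets of diameter at most $\delta$,
and choose one matrix $a$ in each. Then \eqref{eq:freeze} with $a'=c_s$
yields
\[
 \Bigl|\int_0^t\ind_{\{c_s\in\mathcal K\}}
 \bigl\{\varphi(Y_s^n)-\mathsf K^{c_s}(\varphi)\bigr\}ds\Bigr|
 \le C_{\mathcal K}\delta t+o_\Pp(1).
\]
Let $\delta\to0$, and then let $\mathcal K$ exhaust the positive definite
matrices. This proves (a).

In the other two cases it suffices to show that, for all $t$,
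\begin{equation}\label{eq:cweighted}
 \int_0^t\bigl\{\varphi(Y_s^n)-K_s(\varphi)\bigr\}c_s\,ds\pto0.
\end{equation}
Indeed, Lemma~\ref{lem:average}(a) then lets us insert the weight
$c_s^{-1}\ind_{\{c_s>\delta\}}$, and we let $\delta\to0$. Put
\[
 \varphi_2(y)=\int_0^y(y-z)\varphi(z)\,dz
 =y^2\int_0^1(1-z)\varphi(zy)\,dz.
\]

\emph{Case \textnormal{(b)}.}
Here $|Y^n|\le2w_+$. Write $y_j=\sqrt n\,x_j^n$ and $w_j=y_{j+1}-y_j$, and put
\[
 \bar\varphi(w)=\int\varphi(wz)(1-|z|)^+dz
 =\frac{\varphi_2(w)+\varphi_2(-w)}{w^2}.
\]
Define numbers $q_j$ by $q_0=0$ and
$q_{j+1}-q_j=\frac12\{\varphi_2(w_j)-\varphi_2(-w_j)\}$. They satisfy
$|q_k-q_j|\le C|y_k-y_j|$. Set
\[
 \chi_j(y)=q_j+\int_{y_j}^y(y-z)
 \bigl\{\varphi(z-y_j)-\bar\varphi(w_n(z/\sqrt n))\bigr\}
 \ind_{[y_{j-1},y_{j+1}]}(z)\,dz.
\]
The derivatives $\chi_j'$ are bounded and Lipschitz, uniformly in $j$ and
$n$. We have $\chi_j(y_j)=q_j$ and
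\begin{align*}
 \chi_j(y_{j+1})&=q_j+\varphi_2(w_j)-\tfrac12w_j^2\bar\varphi(w_j)=q_{j+1},\\
 \chi_j(y_{j-1})&=q_j+\varphi_2(-w_{j-1})
 -\tfrac12w_{j-1}^2\bar\varphi(w_{j-1})=q_{j-1}.
\end{align*}
Hence $|\chi_j(y_k)-q_k|\le C\dist(y_k,[y_{j-1},y_{j+1}])$ for all $j$ and
$k$. Take $j=j_{i-1}$ and $k=j_i$. By \eqref{eq:follow}, the point
$\sqrt nX_{\tau_i}$ is within $\sqrt n|\Delta X_{\tau_i}|$ of both $y_k$
and $[y_{j-1},y_{j+1}]$. It follows that
\begin{equation}\label{eq:switch}
 \bigl|(\chi_{j_{i-1}}-\chi_{j_i})(\sqrt nX_{\tau_i})\bigr|
 \le C\sqrt n\,|\Delta X_{\tau_i}|\,\ind_{\{j_i\ne j_{i-1}\}}.
\end{equation}
If $i\ge2$ and $j_i\ne j_{i-1}$, then
$|\Delta_i^nX|+|\Delta X_{\tau_i}|+|\Delta X_{\tau_{i-1}}|\ge w_-/\sqrt n$.
By \eqref{eq:RV}, only $O_\Pp(n)$ indices $i\le N_n(t)$ have this property.

Apply Lemma~\ref{lem:micro}(a) to
$u_i(y)=\chi_{j_{i-1}}(\sqrt nX_{\tau_{i-1}}+y)$. The first sum there equals
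\[
 \frac1n\bigl\{\chi_{j_{N_n(t)}}(\sqrt nX_t)-\chi_{j_0}(\sqrt nX_0)\bigr\}
 +\frac1n\sum_{i\le N_n(t)}(\chi_{j_{i-1}}-\chi_{j_i})(\sqrt nX_{\tau_i}).
\]
The first term is at most $C(1+\sqrt n|X_t-X_0|)/n$ in absolute value. The
second vanishes by \eqref{eq:switch} and Lemma~\ref{lem:micro}(b). With
$\delta_i=\sqrt nX_{\tau_{i-1}}-y_{j_{i-1}}$, we conclude that
\begin{equation}\label{eq:shifted}
 \sum_i\int_{I_i\cap[0,t]}\bigl\{\varphi(Y_s^n+\delta_i)
 -\bar\varphi(w_n(X_s))\bigr\}c_s\,ds\pto0.
\end{equation}

To remove the shifts, note that $|\delta_i|\le w_+$, and that
$|\delta_i|\le\sqrt n|\Delta X_{\tau_{i-1}}|$ for $i\ge2$. Take a compactly
supported $C^2$ function $u$ with $u(y)=y^2$ on $[-3w_+,3w_+]$.
Lemma~\ref{lem:micro}(a) with $u_i=\delta_i^2u$ gives
\[
 \sum_i\delta_i^2\int_{I_i\cap[0,t]}c_s\,ds
 \le\frac Cn+C\sum_{s\le t}\Bigl(|\Delta X_s|^2\wedge\frac1n\Bigr)
 +o_\Pp(1)\pto0.
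\]
Since $\varphi$ is Lipschitz, the Cauchy--Schwarz inequality lets us delete
$\delta_i$ from \eqref{eq:shifted}.

Finally, let $l_t^x$ be the local time of $X$. The occupation density
formula \cite[Section IV.7]{Protter} states that
$\int_0^tg(X_s)c_s\,ds=\int g(x)l_t^x\,dx$ for bounded Borel $g$. In
particular $l_t\in L^1(\R)$. By \eqref{eq:widths}, the bounded functions
$\bar\varphi\circ w_n$ converge weakly$^*$ in $L^\infty(\R)$ to
$x\mapsto\varpi_x(\bar\varphi)$. Therefore, almost surely,
\[
 \int_0^t\bar\varphi(w_n(X_s))c_s\,ds\longrightarrow
 \int\varpi_x(\bar\varphi)\,l_t^x\,dx=\int_0^tK_s(\varphi)c_s\,ds.
\]
This proves \eqref{eq:cweighted}.

\emph{Case \textnormal{(c)}.}
Let $\vartheta\in C_c^\infty$ take values in $[0,1]$ and equal one near
$[-C_0,C_0]$. Put $\psi(y)=\vartheta(y)\E\varphi(\xi y)$, so that
$\vartheta(y)\varphi_2(y)=\frac12y^2\psi(y)$. Lemma~\ref{lem:micro}(a) with
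$u_i=\vartheta\varphi_2$ gives
\[
 \int_0^t\varphi(Y_s^n)c_s\,ds
 =\sum_{i\le N_n(t)}(\Delta_i^nX)^2\psi(\sqrt n\Delta_i^nX)+o_\Pp(1)
 \pto\int_0^tc_s\varrho_s(\psi)\,ds.
\]
The left side does not depend on $\vartheta$. Letting $\vartheta\uparrow1$
proves \eqref{eq:cweighted}.
\end{proof}

\end{document}
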